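# A Short Proof of the Learnware-Inversion Risk Bound for RKME Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware is a trained model published together with a specification of its training task. Lei, Tan and Zhou (2026) showed that a regular reduced kernel mean embedding (RKME) specification, built from $n$ records, improves the success probability of an RKHS-compatible adversary by at most $\Lambda\kappa C_{\mathrm{stab}}(m)/n+o(n^{-1})$. How much machinery does this bound require? We derive it from two elementary lemmas. The first compares the adversary with itself on a specification drawn under a fixed target. The second subtracts two stationarity equations. The proof uses no likelihood densities, Hessian inversion, implicit function theorem or Wasserstein distance. It also improves the constant by removing the condition number of the reduced-set parametrization.

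## 1. Introduction

A learnware system lets users find and reuse models trained by others (Zhou, 2016). The search runs on specifications, which summarize training tasks without publishing the data. The RKME specification is a small weighted set of points whose kernel mean approximates that of the training sample (Wu et al., 2023).

Such a summary may itself reveal private information. Lei et al. (2024) examined the specification in isolation. Lei, Tan and Zhou (2026), hereafter LTZ, measured what it adds to an already public model. Their central result, Theorem 4.6, bounds this increment and underlies their later guarantees for particular attacks.

Their proof, the only one we know, passes through five earlier theorems: a Bayes-value formula, a conditional-influence bound proved with densities, a Hessian certificate, differentiability of the local projection, and a Wasserstein bridge. These determine the optimal attack and the derivative of the generator. The risk bound needs neither object. Our contributions are as follows:

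- We prove both assertions of the theorem from a two-line comparison of gains (Lemma 3.1) and one scalar identity (Lemma 4.1). The ideas are classical. The first is the simulation argument of cryptography, and the second adapts Federer's two-point estimate for projections.
- The same proof gives a smaller constant. For Gaussian RKME of size $\lfloor\sqrt n\rfloor$, under the nondegeneracy condition of LTZ, it gives risk $O(n^{-1})$, where their best case is $O(n^{-1/2})$.

Related work is discussed in Appendix A. The complete proof of the main theorem is Appendix B.

## 2. Preliminaries and Risk of Specification

This section recalls the setting of LTZ.

### 2.1. RKME Specifications

Let $k$ be a kernel on $\mathcal X\subseteq\mathbb R^d$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, feature map $\varphi(x)=k(x,\cdot)$, and $k(x,x)\le\kappa^2$. For a dataset $D$ with features $X_1,\dots,X_n$ and a reduced set $\theta=(\beta_j,z_j)_{j=1}^m$, write

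$$\widehat\mu_D=\frac1n\sum_{i=1}^n\varphi(X_i),\qquad \Phi(\theta)=\sum_{j=1}^m\beta_j\varphi(z_j).$$

Replacing one record moves $\widehat\mu_D$ by at most $2\kappa/n$. As in LTZ (Appendix E), $\Phi$ is $C^2$ on an open parameter set. Put

$$s(\theta)=\min_{\|e\|=1}\|\mathrm d\Phi(\theta)[e]\|,\qquad M(\theta)=\max_{\|e\|=1}\|\mathrm d^2\Phi(\theta)[e,e]\|.$$

We call $\theta$ *stationary for* $\mu$ if it is a critical point of $\frac12\|\mu-\Phi(\cdot)\|^2$. Equivalently, $\mu-\Phi(\theta)$ is orthogonal to the range of $\mathrm d\Phi(\theta)$.

The generator returns a point $\theta_D$ stationary for $\widehat\mu_D$, with mean element $\widetilde\mu_D=\Phi(\theta_D)$. Write $s_D=s(\theta_D)$, $M_D=M(\theta_D)$ and $\rho_D=\|\widehat\mu_D-\widetilde\mu_D\|$. Stationarity in the weights makes the residual orthogonal to $\widetilde\mu_D$, so $\rho_D\le\kappa$.

**Definition 2.1** (Regularity). The solution $\theta_D$ is *regular* if $\chi_D=s_D^2-\rho_DM_D>0$. Its *stability factor* is $\|\mathrm d\Phi(\theta_D)\|_{\mathrm{op}}^2/\chi_D$.

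### 2.2. Games and RKHS-Compatible Risk

A learnware-inversion game $\mathcal G$ specifies a joint law for the dataset $D$, a target $T$ with finitely many values, and an observation $O_0$ consisting of the model and side information. All spaces are standard Borel. The *gain* of an adversary is its probability of guessing $T$, and $G_0^\star$ is the best gain obtainable from $O_0$ alone.

Given $O_0=o$, let $\pi_t=\Pr(T=t\mid o)$, and let $t_0$ be the first maximizer of $\pi_t$ in a fixed ordering. Let $\mathfrak P_t$ be the law of $\widetilde\mu_D$ given $(o,T=t)$, and let $\mathbb E_t$ denote expectation under it. Targets with $\pi_t=0$ are omitted from sums weighted by $\pi_t$.

The class $\mathcal G_\Lambda$ consists of the tests $g(u)=\psi(\langle h,u\rangle)$ with $\|h\|\le\Lambda$ and $\psi:\mathbb R\to[-1,1]$ 1-Lipschitz. Every such test is $\Lambda$-Lipschitz. Define

$$\mathrm{TV}_{\mathcal H,\Lambda}(\mathfrak P_t,\mathfrak P_{t_0})=\frac12\sup_{g\in\mathcal G_\Lambda}|\mathbb E_tg-\mathbb E_{t_0}g|,\qquad
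\mathrm{CInf}^{\mathcal H,\Lambda}_{\mathcal G}=\mathbb E_{O_0}\sum_{t\ne t_0}\pi_t\,\mathrm{TV}_{\mathcal H,\Lambda}(\mathfrak P_t,\mathfrak P_{t_0}).$$

An adversary that sees $O_0=o$ and $\widetilde\mu_D=u$ outputs $t$ with some probability $A_t(u)$, which may depend on $o$. LTZ call it *RKHS-compatible* when each comparison of a target with $t_0$ is represented by a test in $\mathcal G_\Lambda$. We write this verbal condition as

$$A_t=c_t+\tfrac12g_t,\qquad g_t\in\mathcal G_\Lambda\quad(t\neq t_0),\tag{1}$$

where the constant $c_t$ and the test $g_t$ may depend on $o$. The factor $\frac12$ converts a $[-1,1]$-valued test into a probability and matches the normalization of $\mathrm{TV}_{\mathcal H,\Lambda}$. The risk $\Delta^{\mathcal H,\Lambda}_{\mathcal G}$ is the supremum of $\mathrm{gain}(A)-G_0^\star$ over these adversaries. Section 5 also covers arbitrary Lipschitz rules.

## 3. Specification Risk via a Fixed Target

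An adversary without the specification can draw a substitute from $\mathfrak P_{t_0}$. The real specification helps only to the extent that the adversary behaves differently on it.

**Lemma 3.1** (Comparison of gains). *Every adversary satisfies*

$$\mathrm{gain}(A)-G_0^\star\le\mathbb E_{O_0}\sum_{t\ne t_0}\pi_t\,(\mathbb E_tA_t-\mathbb E_{t_0}A_t).\tag{2}$$

The lemma applies to each adversary separately, so restricting the class of adversaries requires no further argument.

## 4. RKME Risk via Two Stationary Points

It remains to bound how far the released element moves when one record changes.

### 4.1. A Two-Point Estimate

**Lemma 4.1** (Two-point stability). *Let $\theta,\theta'$ be stationary for $\mu,\mu'$, respectively. Put $v=\theta'-\theta$, $s=s(\theta)$ and $\rho=\|\mu-\Phi(\theta)\|$. Suppose that $s>0$, that $M\le\bar M$ on the segment $[\theta,\theta']$, and that $\epsilon:=\bar M\|v\|/s\le1$. Then*

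$$\Big(1-\frac{\rho\bar M}{s^2}-3\epsilon\Big)\max\big\{\|\Phi(\theta')-\Phi(\theta)\|,\ s\|v\|\big\}\le(1+\epsilon)^2\|\mu'-\mu\|.\tag{3}$$

Near a regular solution, the factor in parentheses on the left is close to $\chi_D/s_D^2$. Stability is therefore governed by this relative margin.

### 4.2. Risk Control

The stated hypothesis of LTZ's theorem is the following.

**(C) Regular coupling.** For almost every $o$ and each $t\ne t_0$ with $\pi_t>0$, the conditional datasets under $t$ and $t_0$ admit a coupling $(D,D')$ in which they differ in at most one record. The returned solutions are regular, with stability factors at most $C_{\mathrm{stab}}(m)$.

Their proof also relies on two conventions, which we make explicit.

**(B) Same branch.** For each coupled pair, a continuous path $(\theta_\lambda)_{0\le\lambda\le1}$ joins $\theta_D$ to $\theta_{D'}$, with $\theta_\lambda$ stationary for $(1-\lambda)\widehat\mu_D+\lambda\widehat\mu_{D'}$.

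**(U) Uniformity.** Over all $n$ and all coupled pairs, $s_D\ge s_0>0$, and $M$ is bounded and uniformly continuous on a fixed-radius neighborhood of the returned solutions.

Condition (B) follows from their "same regularity neighborhood" requirement (Theorem 4.3 and Appendix E.2), under which both outputs are values of one continuous solution map on a ball. Proposition 6.1 shows that the theorem is false if it is omitted.

Condition (U) gives a precise meaning to their "uniform regularity assumption" (Appendix E.5). For fixed $m$, it follows from (C) for the Gaussian kernel and for every other translation-invariant kernel on $\mathbb R^d$ with a $C^2$ feature map. The theorem also holds if one instead assumes directly that the first-order remainder of their solution map is uniformly $o(n^{-1})$. Both facts are checked in Appendix C.1.

**Theorem 4.2** (RKME risk bound; LTZ, Theorem 4.6). *Every finite-target game satisfies*

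$$\Delta^{\mathcal H,\Lambda}_{\mathcal G}\le\mathrm{CInf}^{\mathcal H,\Lambda}_{\mathcal G}.\tag{4}$$

*Under (C), with the conventions (B) and (U),*

$$\Delta^{\mathcal H,\Lambda}_{\mathcal G}\le\frac{\Lambda\kappa\,C_{\mathrm{stab}}(m)}{n}+o(n^{-1}).\tag{5}$$

*Moreover, $C_{\mathrm{stab}}(m)$ may be replaced by $1/\tau$ for any constant $\tau>0$ such that $\chi_D\ge\tau s_D^2$ along the couplings.*

The last sentence strengthens the original result. At each solution, the ratio of the stability factor to $s_D^2/\chi_D$ is the squared condition number of $\mathrm d\Phi(\theta_D)$.

## 5. Attack Instantiations and Specification Size

**Lipschitz attacks.** The decision rule enters the proof of (5) only through its Lipschitz constant.

**Corollary 5.1** (Lipschitz adversaries). *Under (C), (B) and (U), with $\tau$ as in Theorem 4.2, an adversary whose probabilities $A_t$ are $L$-Lipschitz satisfies*

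$$\mathrm{gain}(A)-G_0^\star\le\frac{2L\kappa}{\tau n}+o(n^{-1}).$$

This covers loss-based membership attacks with a Lipschitz decision map. It also covers an attribute attack that samples its guess in proportion to $K$ nonnegative $\Lambda$-Lipschitz scores with sum at least $c_0$. Each partial derivative of the normalization has absolute value at most $1/c_0$, so $L=K\Lambda/c_0$. A power posterior multiplies the scores by factors in $[e^{-B_E/\gamma},1]$, where $B_E$ bounds the energy and $\gamma$ is the temperature. This replaces $c_0$ by $c_0e^{-B_E/\gamma}$.

**Specification size.** Since Lemma 4.1 is explicit, it also controls the remainder when $m$ grows with $n$.

**Corollary 5.2** (Growing Gaussian RKME). *Let $k(x,z)=\exp(-\|x-z\|^2/(2\sigma^2))$ on $\mathbb R^d$, let $m$ depend on $n$, and assume (C) and (B). Suppose that, uniformly along the couplings, $|\beta_j|\le\beta_{\max}$, $\chi_D\ge\tau s_D^2$ and $ns_D^2\to\infty$, where $\beta_{\max}$ and $\tau>0$ are constants. Then*

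$$\Delta^{\mathcal H,\Lambda}_{\mathcal G}\le\frac{\Lambda}{\tau n}+o(n^{-1}),$$

*and the conclusion of Corollary 5.1 holds with $\kappa=1$.*

The polynomial nondegeneracy condition of LTZ consists of the same bounds on $\beta_j$ and $\chi_D$, together with $s_D^2\ge c_sm^{-a}$ for some $a<1$. For $m\le\sqrt n$ it gives $ns_D^2\ge c_s\sqrt n$. The risk bound $O(n^{-(1-a)/2})$ in their Corollary 5.7 therefore improves to $O(n^{-1})$.

## 6. Discussions

Regularity is a local property and does not stop a generator from jumping between distant solutions. Any proof of (5) must exclude such jumps by assumption, even for exact optimization.

**Proposition 6.1** (Branch switching). *There is a game with $m=\Lambda=1$, satisfying (C) and (U) with $C_{\mathrm{stab}}(1)=9$, in which the generator returns the unique global minimizer and $\Delta^{\mathcal H,\Lambda}_{\mathcal G}\ge1/(5\sqrt{3n})$ for every odd $n$.*

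The other limits of the original guarantee remain. The coupling must exist after conditioning on the model, and adversaries that use the specification discontinuously are not covered. We do not verify (B) or (C) for any particular generator.

The implicit function theorem also gives LTZ an influence-function expansion (their Theorem 4.4). The risk bound does not use that expansion, and we do not reprove it.

## 7. Concluding Remarks

The RKME risk bound follows by comparing an adversary under two target values and comparing the stationarity equations of two datasets. Making the second comparison in the RKHS norm avoids operator inversion. It also shows that the reduced set affects the leading term of the bound only through the relative margin $1-\rho_DM_D/s_D^2$.

## References

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

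Breiding, P. and Vannieuwenhoven, N. The condition number of Riemannian approximation problems. arXiv:1909.12186, 2019.

Chavent, G. Quasiconvex sets and size × curvature condition: application to non linear inversion. INRIA Research Report 1017, 1989.

Clarke, F. H., Stern, R. J., and Wolenski, P. R. Proximal smoothness and the lower-$C^2$ property. *Journal of Convex Analysis*, 2:117–144, 1995.

Federer, H. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

Goldwasser, S. and Micali, S. Probabilistic encryption. *Journal of Computer and System Sciences*, 28:270–299, 1984.

Ivanov, G. M., Lopushanski, M. S., and Ivanov, G. E. Shortest curves in proximally smooth sets: existence and uniqueness. arXiv:2308.15279, 2023.

Lei, H.-Y., Tan, Z.-H., and Zhou, Z.-H. On the ability of developers' training data preservation of learnware. *NeurIPS*, 2024.

Lei, H.-Y., Tan, Z.-H., and Zhou, Z.-H. A statistical framework for analyzing specification resistance to learnware-inversion risks. *ICML*, 2026.

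Leobacher, G. and Steinicke, A. Existence, uniqueness and regularity of the projection onto differentiable manifolds. arXiv:1811.10578, 2018.

Wu, X.-Z., Xu, W., Liu, S., and Zhou, Z.-H. Model reuse with reduced kernel mean embedding specification. *IEEE Transactions on Knowledge and Data Engineering*, 35, 2023.

Yeom, S., Giacomelli, I., Fredrikson, M., and Jha, S. Privacy risk in machine learning: analyzing the connection to overfitting. *IEEE Computer Security Foundations Symposium*, 2018.

Zhou, Z.-H. Learnware: on the future of machine learning. *Frontiers of Computer Science*, 10:589–590, 2016.

# A. Related Work

## A.1. Learnware and Privacy

The games, the test class, the regularity margin and the bounds (4) and (5) are due to LTZ. Lemma 3.1 is a conditional form of the simulation argument that derives semantic security from indistinguishability (Goldwasser & Micali, 1984). Replacing one record is the basic device of algorithmic stability (Bousquet & Elisseeff, 2002). Yeom et al. (2018) study related notions of membership and attribute advantage.

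## A.2. Theoretical Tools

Federer (1959, Theorem 4.8(8)) proved that projection onto a set of reach $R$ is $R/(R-r)$-Lipschitz within distance $r<R$ of the set. Clarke et al. (1995) treat Hilbert spaces, and Ivanov et al. (2023, Lemma 2.20) give a short proof by adding two normal inequalities. Chavent (1989) uses the curvature of parameter paths to study stability in nonlinear least squares. The corresponding infinitesimal factor appears in Leobacher and Steinicke (2018, Theorem C) and in Breiding and Vannieuwenhoven (2019, Theorem 4.3).

The form of our constant is thus familiar in geometry. Lemma 4.1 adapts the two-point method to stationary points of a parametrized family, where no reach bound is available. None of these results is invoked below.

# B. Proofs for Sections 3 and 4

## B.1. Proof of Lemma 3.1

Given $O_0=o$, the probability of a correct guess is

$$\sum_t\pi_t\,\mathbb E_tA_t=\sum_t\pi_t\,\mathbb E_{t_0}A_t+\sum_{t\ne t_0}\pi_t\,(\mathbb E_tA_t-\mathbb E_{t_0}A_t).$$

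The numbers $\mathbb E_{t_0}A_t$ form a probability vector, so the first sum on the right is at most $\pi_{t_0}$. Guessing $t_0$ shows that $\mathbb E_{O_0}\pi_{t_0}\le G_0^\star$. Averaging over $o$ gives (2). ∎

## B.2. Proof of Lemma 4.1

We may assume that $v\ne0$ and that the first factor in (3) is positive. Put

$$h=\mu'-\mu,\quad r=\mu-\Phi(\theta),\quad w=\Phi(\theta')-\Phi(\theta),\quad a=\mathrm d\Phi(\theta)[v],\quad b=\mathrm d\Phi(\theta')[v].$$

Stationarity gives $\langle r,a\rangle=0$ and $\langle r+h-w,b\rangle=0$. Subtracting,

$$\langle w,b\rangle=\langle h,b\rangle+\langle r,b-a\rangle.\tag{6}$$

We have $s\|v\|\le\|a\|$, and the curve $x\mapsto\Phi(\theta+xv)$ has second derivative of norm at most $\bar M\|v\|^2$ on $[0,1]$. By Taylor's formula,

$$\|w-a\|,\ \|b-a\|\ \le\ \bar M\|v\|^2\ \le\ \epsilon\|a\|.$$

Hence the left side of (6) is at least $(1-2\epsilon-\epsilon^2)\|a\|^2\ge(1-3\epsilon)\|a\|^2$. The right side is at most $(1+\epsilon)\|h\|\|a\|+\rho\bar M\|a\|^2/s^2$. Dividing by $\|a\|$,

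$$\Big(1-\frac{\rho\bar M}{s^2}-3\epsilon\Big)\|a\|\le(1+\epsilon)\|h\|.$$

Both $\|w\|$ and $s\|v\|$ are at most $(1+\epsilon)\|a\|$, which gives (3). ∎

## B.3. Proof of Theorem 4.2

Substituting (1) into (2) gives (4).

Since $s_D\le\|\mathrm d\Phi(\theta_D)\|_{\mathrm{op}}$, the choice $\tau=1/C_{\mathrm{stab}}(m)$ satisfies $\chi_D\ge\tau s_D^2$. It therefore suffices to prove (5) with $1/\tau$.

For a coupled pair, apply Lemma 4.1 to $\theta_D$ and a point $\theta_\lambda=\theta_D+v$ on the path in (B), taking for $\bar M$ the maximum of $M$ on the segment. By (U) and $\rho_D\le\kappa$, as $v\to0$ we have $\epsilon\to0$ and $\rho_D\bar M/s_D^2\le1-\tau+o(1)$, uniformly in $n$ and in the pair. Thus

$$\max\big\{\|\Phi(\theta_\lambda)-\widetilde\mu_D\|,\ s_0\|v\|\big\}\le\Big(\frac1\tau+o_{v\to0}(1)\Big)\frac{2\kappa}{n}.\tag{7}$$

In particular, there is a fixed $\delta>0$ such that $\|v\|\le\delta$ implies $\|v\|\le4\kappa/(\tau s_0n)$. For large $n$ this is less than $\delta$. The path is continuous and starts at $v=0$, so it never reaches $\|v\|=\delta$. Hence $\|v\|=O(n^{-1})$ at $\lambda=1$, and (7) gives, uniformly over coupled pairs,

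$$\|\widetilde\mu_{D'}-\widetilde\mu_D\|\le\frac{2\kappa}{\tau n}+o(n^{-1}).\tag{8}$$

Every test in $\mathcal G_\Lambda$ is $\Lambda$-Lipschitz. Averaging over the coupling,

$$\mathrm{TV}_{\mathcal H,\Lambda}(\mathfrak P_t,\mathfrak P_{t_0})\le\frac\Lambda2\,\mathbb E\|\widetilde\mu_{D'}-\widetilde\mu_D\|\le\frac{\Lambda\kappa}{\tau n}+o(n^{-1}).$$

Now (4) and $\sum_{t\ne t_0}\pi_t\le1$ finish the proof. ∎

# C. Proofs of the Supplementary Results

Appendix B does not depend on this appendix.

## C.1. The Uniformity Convention

**Translation-invariant kernels.** Fix $m$ and write $C=C_{\mathrm{stab}}(m)$. Varying a single weight gives $s_D\le\|\varphi(z_1)\|\le\|\mathrm d\Phi(\theta_D)\|_{\mathrm{op}}$. With (C), this yields

$$k(z_1,z_1)\le\|\mathrm d\Phi(\theta_D)\|_{\mathrm{op}}^2\le Cs_D^2\le C\kappa^2.$$

Translations act isometrically on $\mathcal H$. Hence $k(z,z)$ and $\|\partial_1\varphi(z)\|$ are constants, and both are positive because $s_D>0$. The display then bounds $s_D$ from below. It also bounds the weights, since $|\beta_j|\,\|\partial_1\varphi(z_j)\|\le\|\mathrm d\Phi(\theta_D)\|_{\mathrm{op}}$.

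For a direction $e=(\alpha_j,y_j)_j$,

$$\mathrm d^2\Phi(\theta)[e,e]=\sum_j\Big(2\alpha_j\,\mathrm d\varphi(z_j)[y_j]+\beta_j\,\mathrm d^2\varphi(z_j)[y_j,y_j]\Big).\tag{9}$$

Translation invariance makes $\mathrm d\varphi$ and $\mathrm d^2\varphi$ bounded and uniformly continuous, so (U) follows.

**A uniform remainder in place of (U).** Suppose that a coupled pair of outputs are values of a differentiable map $\mathcal T(\mu)=\Phi(\theta(\mu))$, where $\theta(\cdot)$ is a continuous stationary branch through $\theta_D$. Suppose also that its first-order remainder between the two datasets is uniformly $o(n^{-1})$.

Apply Lemma 4.1 to $\widehat\mu_D$ and $\widehat\mu_D+\lambda h$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $\|\mathrm d\mathcal T(\widehat\mu_D)[h]\|\le\|h\|/\tau$ without using (U). Adding the remainder gives (8), and hence (5). ∎

## C.2. Proof of Corollary 5.1

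The coupling bounds each difference in (2) by $L\,\mathbb E\|\widetilde\mu_{D'}-\widetilde\mu_D\|$. Apply (8). ∎

## C.3. Proof of Corollary 5.2

It suffices to establish (8). Here $\kappa=1$ and $s_D\le1$. The first three derivatives of the Gaussian feature map are bounded, and $\|\mathrm d\varphi(z)[y]\|=\|y\|/\sigma$.

Consequently there is a constant $B$, independent of $m$, with the following property on the unit ball about $\theta_D$. The $j$th summand of (9) has norm and Lipschitz constant in $\theta$ at most $B(\alpha_j^2+\|y_j\|^2)$. Summing over $j$ shows that $M$ is bounded by $B$ and is $B$-Lipschitz on this ball.

Next take two directions supported on one atom, with $\alpha_1=\pm1/\sqrt2$ and the same $y_1$ of norm $1/\sqrt2$. The two values of (9) differ by a vector of norm $2/\sigma$, so $M_D\ge1/\sigma$. Regularity then gives $\rho_D/s_D^2\le\sigma$.

Put $\eta=\|v\|/s_D$, so that $\|v\|\le\eta$. For small $\eta$ we have $\epsilon\le B\eta$ and $\rho_D\bar M/s_D^2\le1-\tau+\sigma B\eta$. Lemma 4.1 gives

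$$\max\big\{\|\Phi(\theta_\lambda)-\widetilde\mu_D\|,\ \eta s_D^2\big\}\le\Big(\frac1\tau+O(\eta)\Big)\frac2n,$$

with constants independent of $m$ and $n$. For some fixed $\delta>0$, therefore, $\eta\le\delta$ implies $\eta\le4/(\tau ns_D^2)$, which tends to zero. As in Appendix B.3, the path cannot reach $\eta=\delta$ for large $n$. So $\eta\to0$ uniformly at the endpoint, and (8) follows. ∎

## C.4. Proof of Proposition 6.1

**The game.** Let $\mathcal X=(-3,-1)\cup(1,3)$ and $\varphi(x)=(1,\,|x|-2,\,\frac12\operatorname{sgn}x)\in\mathbb R^3$. Let the $X_i$ be independent and uniform on $\{\pm2\}$, let $O_0$ be constant, and let $T=\operatorname{sgn}X_1$. Flipping $X_1$ couples the two conditional datasets.

**The solution.** Put $Y=\frac1n\sum_i\operatorname{sgn}X_i$, which is nonzero for odd $n$. Then $\widehat\mu_D=(1,0,Y/2)$. The best atom maximizes

$$\frac{\langle\widehat\mu_D,\varphi(z)\rangle^2}{\|\varphi(z)\|^2}=\frac{(1+\frac14Y\operatorname{sgn}z)^2}{\frac54+(|z|-2)^2}.$$

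The unique global minimizer of the RKME objective is thus $z=2\operatorname{sgn}Y$, with $\beta=(4+|Y|)/5\in[\frac45,1]$.

**Regularity.** The two columns of $\mathrm d\Phi(\theta_D)$ are orthogonal, with squared norms $\frac54$ and $\beta^2$. Also $M\equiv1$ and $\rho_D\le\|\widehat\mu_D-\varphi(z)\|\le\frac12$. Hence $\chi_D\ge\frac{16}{25}-\frac12=\frac7{50}$, the stability factor is less than $9$, and (U) holds.

**The attack.** The third coordinate of $\widetilde\mu_D$ is $u_3=\frac12\beta\operatorname{sgn}Y$. Guess $t\in\{\pm1\}$ with probability $(1+t\psi(u_3))/2$, where $\psi$ clips to $[-1,1]$. This rule satisfies (1) with $\Lambda=1$. Since $\mathbb E[T\mid Y]=Y$, its advantage is

$$\tfrac12\,\mathbb E[Tu_3]=\tfrac14\,\mathbb E[\beta|Y|]\ge\tfrac15\,\mathbb E|Y|.$$

Finally, $\mathbb EY^2=1/n$ and $\mathbb EY^4\le3/n^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge1/\sqrt{3n}$. ∎
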